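\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{{\bm{\mu}}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\poly}{poly}

\title{Provable Learning of Random Hierarchy Models\\ with One Gradient Step per Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

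\begin{document}
\maketitle

\begin{abstract}
Random Hierarchy Models are one of the few settings in which gradient training of a network of arbitrary depth is known to exploit hierarchical structure. Ren, Dandi, Krzakala and Lee showed that an $L$-layer convolutional network, trained layer by layer, learns an $L$-level model with $m$ rules per symbol from roughly $m^L$ samples. Their argument follows each layer to the solution of a ridge regression and studies that solution by matrix perturbation. How much of this analysis does the theorem need?

We give a short proof of their theorem, for the same network, loss and layerwise procedure, and under the same assumptions. After its first gradient step, a normalized layer computes a kernel average of the training labels, and this average is already accurate enough. Thus one step per layer suffices, no matrix is inverted, and a single error tolerance serves all layers. The only outside result we use is the bounded differences inequality.
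\end{abstract}

\section{Introduction}

Depth is widely believed to help because each layer can recognize patterns among the features found by the layer before it. The Random Hierarchy Model (RHM) of Cagnetta et al.~\cite{cagnetta} turns this belief into a concrete learning problem. A label is expanded through $L$ levels of a grammar, with $m$ rules per symbol and $s$ symbols per rule, and the learner must recover the label from the resulting string of length $d=s^L$. Experiments and heuristics in \cite{cagnetta} indicate that deep networks need about $m^L$ samples, while shallow ones need exponentially many in $d$.

Ren, Dandi, Krzakala and Lee~\cite{ren} established the upper bound for a convolutional network with random Fourier features. At each layer they show that gradient descent approaches the ridge regression solution. They then pass to the dual form of this solution, compare its Gram matrix with a block diagonal one, and perturb the inverse within each block to bound a normalizing constant from below. A recursion between the accuracies of adjacent layers completes the argument. This prompts the question: is there a proof that does not have to understand the regression problem at all? We show that there is.

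\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Under the assumptions of \cite{ren}, their $L$-layer network learns the RHM after one gradient step per layer. The sample size and the width are $m^L$ times a polynomial in the model parameters and the inverse signal strength.
\end{theorem}

The theorem of \cite{ren} leaves the number of steps to be chosen, subject to a polynomial upper bound, so this statement implies theirs.

The proof rests on one observation. The first step from zero sets the weights to the empirical correlation between labels and features, and the network divides the output of each layer by the sum of its coordinates. Together, these two operations form the Nadaraya--Watson estimator \cite{nadaraya,watson}, a kernel-weighted average of the labels. A narrow kernel puts almost all of its weight on examples with the same hidden patch as the query. Those examples all have the same conditional label distribution, so \emph{it does not matter how the weight is shared among them}. The errors of earlier layers affect only this sharing, and therefore do not accumulate.

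This replaces the convergence analysis, both matrix perturbation arguments and the accuracy recursion by the four lines of \eqref{eq:chain}. What remains is the concentration of two averages, one over samples and one over random features, and we prove both bounds.

\paragraph{Organization.}
After reviewing related work, we fix the data model, the network and the algorithm in Section~\ref{sec:setup}. Section~\ref{sec:warmup} computes the first gradient step. Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:conc} proves the two standard concentration bounds. Appendix~\ref{app:steps}, which the theorem does not need, shows that one may also take any number of steps or train to convergence.

\subsection{Related work}

\paragraph{Learning Random Hierarchy Models.}
The closest work is \cite{ren}, which contains the only earlier proof of the theorem that we know. We take from it the architecture and the algorithm, the plan of maintaining clustered embeddings by induction over layers, the narrow Gaussian kernel, and the use of conditional independence. Our contribution is the analysis of a layer. The idea of recognizing synonyms by their conditional label distributions comes from \cite{cagnetta}.

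\paragraph{Hierarchical learning by clustering.}
Mossel~\cite{mossel} proposed generative models on trees as a way to separate deep from shallow algorithms. Malach and Shalev-Shwartz~\cite{malach} learn such a model by alternating gradient training with a clustering routine. More recently, Parley et al.~\cite{parley} use clustering by correlations to learn more general grammars, and Korchinski et al.~\cite{korchinski} prove that clustering by the statistics of nearby hidden symbols recovers a balanced and separated RHM below its root, with a sample size almost independent of depth. These three algorithms cluster explicitly between levels. The network of \cite{ren} has no such rounding operation, so each layer must cope with the inexact output of the previous one.

\paragraph{One gradient step and kernel smoothing.}
Studying the first gradient step is a familiar device for two-layer networks \cite{ba,damian}. For the RHM, \cite{cagnetta} already showed that one step on a one-hot encoded input patch reveals the synonyms at the input level. We combine this idea with the classical smoother of \cite{nadaraya,watson} to treat every level, including those whose patches are hidden. Random Fourier features, and the covering argument for their uniform accuracy, are due to Rahimi and Recht~\cite{rahimi}.

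\section{Setup}
\label{sec:setup}

The setting is that of \cite{ren}. We restate the parts that the theorem uses.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, and $u=v\pm t$ when $\norm{u-v}\le t$. The standard basis vectors are $e_i$, the all-ones vector is $\One$, and $[n]=\{1,\dots,n\}$. Hats mark random variables read from a random sentence, and $\E_N$ denotes the average over a training set of size $N$.

\subsection{Random Hierarchy Models}

\begin{definition}[Uniform, non-ambiguous RHM]
\label{def:rhm}
Fix integers $L,s,m\ge1$ and $V\ge2$. Each level $l=0,\dots,L$ has its own vocabulary, identified with $[V]$. For $l\in[L]$, each level-$(l-1)$ symbol is assigned $m$ distinct strings of $s$ level-$l$ symbols, called its \textbf{patches}. No patch is assigned to two symbols, so each has a unique \textbf{parent}. Patches with the same parent are \textbf{synonyms}. The set of all $Vm$ level-$l$ patches is $\cP_l$.

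To draw an example, choose a uniform level-$0$ symbol, the \textbf{label}. For $l=1,\dots,L$, replace each symbol of the current string by one of its $m$ patches, uniformly and independently. The final string, of length $d=s^L$, is the \textbf{sentence}.
\end{definition}

The learner sees only sentences and labels. Since parents are unique, a sentence determines its label and all of its intermediate symbols. For $\bmu\in\cP_l$, let
\[
 q^{(l)}_\bmu:=\E\big[e_{\hat\zeta}\,\big|\,\text{the first level-$l$ patch is }\bmu\big]\in\R^V
\]
be the conditional distribution of the label $\hat\zeta$.

\subsection{Learner model}

The network attaches a vector $h^{(l)}_k\in\R^V$ to each position $k\in[s^l]$ of each level $l$. At level $L$ these are the one-hot encodings of the input symbols. Layer $l$ concatenates the $s$ vectors of a patch and applies a feature map, a matrix $W^{(l)}\in\R^{V\times 2M}$ and a normalization:
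\begin{equation}
\label{eq:net}
 z^{(l)}_k:=\big(h^{(l)}_{(k-1)s+1},\dots,h^{(l)}_{ks}\big)\in\R^{sV},
 \qquad
 h^{(l-1)}_k:=\frac{W^{(l)}\Phi^{(l)}(z^{(l)}_k)}{\ip{\One}{W^{(l)}\Phi^{(l)}(z^{(l)}_k)}}.
\end{equation}
The output is $h^{(0)}_1$. The maps $\Phi^{(l)}$ are independent copies of the random Fourier feature map
\begin{equation}
\label{eq:rf}
 \Phi(z):=M^{-1/2}\big(\cos\ip{\omega_j}{z},\,\sin\ip{\omega_j}{z}\big)_{j\in[M]},
 \qquad \omega_j\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^{-2}I_{sV}).
\end{equation}
Note that $\norm{\Phi(z)}=1$. The inner product $\ip{\Phi(z)}{\Phi(z')}=M^{-1}\sum_j\cos\ip{\omega_j}{z-z'}$ has expectation
\[
 \psi(z,z'):=\exp\big(-\norm{z-z'}^2/(2\sigma^2)\big),
\]
the Gaussian (RBF) kernel.

\subsection{Training algorithm}
\label{sec:alg}

The layers are trained in the order $l=L,\dots,1$, and each is frozen afterwards. Stage $l$ draws $N$ fresh examples and uses the frozen layers to compute $\hat z:=z^{(l)}_1$ for each of them. Starting from $W=0$, it takes $T$ gradient steps of size $\eta>0$ on
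\begin{equation}
\label{eq:loss}
 \mathcal L^{(l)}(W):=\tfrac12\,\E_N\norm{e_{\hat\zeta}-W\Phi^{(l)}(\hat z)}^2+\tfrac{\lambda}{2}\norm{W}_F^2,
 \qquad \lambda\ge0,
\end{equation}
and sets $W^{(l)}$ to the result. In \cite{ren} the hyperparameters may vary with $l$. We will not need this freedom.

\section{Warm-up: The first gradient step}
\label{sec:warmup}

The penalty in \eqref{eq:loss} has zero gradient at $W=0$. Dropping the superscript $l$, one step therefore gives
\begin{equation}
\label{eq:onestep}
 W=\eta\,\E_N\big[e_{\hat\zeta}\,\Phi(\hat z)^\top\big],
 \qquad\text{and hence}\qquad
 \frac{W\Phi(z)}{\ip{\One}{W\Phi(z)}}
 =\frac{\E_N\big[e_{\hat\zeta}\,\ip{\Phi(\hat z)}{\Phi(z)}\big]}{\E_N\big[\ip{\Phi(\hat z)}{\Phi(z)}\big]}.
\end{equation}
The layer thus depends on neither $\lambda$ nor $\eta$.

Suppose that $z$ represents the patch $\bmu$. If the kernel were $1$ on equal patches and $0$ on different ones, the ratio would be the empirical label distribution among the examples whose first patch is $\bmu$. This estimates $q_\bmu$, which can stand in for the parent of $\bmu$ at the next layer. The next section shows that a kernel which is at least $1/2$ on equal patches, and tiny on different ones, does just as well.

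\section{Optimization result and its proof}
\label{sec:main}

The following are the hypotheses of \cite[Section~4]{ren}.

\begin{assumption}
\label{ass:rhm}
The RHM is as in Definition~\ref{def:rhm}, and the following hold for every $l\in[L]$.
\begin{enumerate}
\item[(a)] \textnormal{\textbf{(Non-degeneracy)}} Each $\bmu\in\cP_l$ is the first level-$l$ patch with probability at least $p:=1/(\kappa Vm)$.
\item[(b)] \textnormal{\textbf{(Signal)}} If $\bmu,\bmu'\in\cP_l$ are not synonyms, then $\norm{q^{(l)}_\bmu-q^{(l)}_{\bmu'}}\ge K_\rho m^{-l/2}$. Here $K_\rho>0$ does not depend on $l$, and $1/K_\rho$ is at most polynomial in $m,V,L,s,\kappa$ and $d^{o(1)}$.
\end{enumerate}
\end{assumption}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:rhm} hold, let $\delta,\eps_*\in(0,1)$, and put
\[
 \rho:=K_\rho m^{-L/2},\qquad \Lambda:=\eps_*^{-2}+2\log\frac{136\sqrt{sV}}{p\rho}.
\]
Train the network \eqref{eq:net}--\eqref{eq:rf} as in Section~\ref{sec:alg}, with $T=1$, any $\eta>0$, any $\lambda\ge0$, and the values of $\sigma,N,M$ in \eqref{eq:params} and \eqref{eq:NM} below. With probability at least $1-\delta$, the network outputs $e_\zeta\pm\eps_*$ on every sentence of the RHM, where $\zeta$ is the label of that sentence. The total sample size and the width are
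\begin{align*}
 LN&=O\big(\kappa^2V^3m^2sL\,\Lambda\log(2L/\delta)\big)\,K_\rho^{-2}m^L,\\
 2M&=O\big(\kappa^2V^4m^2s^2\,\Lambda\,(\Lambda+\log(L/\delta))\big)\,K_\rho^{-2}m^L.
\end{align*}
\end{theorem}

\begin{remark}
This contains the main theorem of \cite{ren}, which asks for output $e_\zeta\pm o(1)$ from
\[
 \poly(\kappa,m,V,s,L,\log(1/\delta))\,K_\rho^{-2}m^L
\]
samples, with width and number of steps at most $\poly(K_\rho^{-1},\kappa,V,s,L,\log(1/\delta),m^L)$. Indeed, the bound on $1/K_\rho$ in Assumption~\ref{ass:rhm}(b) gives $\Lambda=\eps_*^{-2}+O(L\log(\kappa Vms))$, and we may take $\eps_*=1/(VmsL)$, for instance. The polynomial prefactor is unspecified in their statement. We have not optimized it, and ours is larger than the one displayed in \cite[Section~4.2]{ren}.
\end{remark}

\subsection{Training a single layer}

\subsubsection{Targets and parameters}

We first assign to each level-$l$ symbol $\nu$ a target vector $c^{(l)}_\nu$. The rule applied to a symbol is chosen independently of the label, so $q^{(l)}_\bmu$ is the distribution of the label given that the first level-$(l-1)$ symbol is the parent of $\bmu$. In particular, it depends only on that parent, and we may define
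\[
 c^{(L)}_\nu:=e_\nu,\qquad
 c^{(l-1)}_\nu:=q^{(l)}_\bmu\quad\text{for } l\in[L] \text{ and any patch $\bmu\in\cP_l$ with parent $\nu$}.
\]
All targets are probability vectors, and $c^{(0)}_\zeta=e_\zeta$. Assumption~\ref{ass:rhm}(b) at $l=1$ gives $\rho\le\sqrt2$. This fact at level $L$, and Assumption~\ref{ass:rhm}(b) at the other levels, show that
\begin{equation}
\label{eq:sep}
 \norm{c^{(l)}_\nu-c^{(l)}_{\nu'}}\ge\rho\qquad\text{for all $0\le l\le L$ and $\nu\ne\nu'$}.
\end{equation}

Every layer uses the same bandwidth $\sigma$, embedding tolerance $\eps$ and averaging tolerance $\tau$:
\begin{equation}
\label{eq:params}
 \sigma:=\frac{\rho}{\sqrt{8\Lambda}},\qquad
 \eps:=\frac{\sigma}{2\sqrt s},\qquad
 \tau:=\frac{p\,\eps}{24\sqrt V}.
\end{equation}
Since $p\le1$, $\rho\le\sqrt2$ and $\Lambda\ge\eps_*^{-2}\ge 1$, all three lie in $(0,1)$, and
\begin{equation}
\label{eq:ineq}
 \eps\le\frac{\min\{\rho,\eps_*\}}{4},
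 \qquad
 \tau\ge\frac{p\rho}{136\sqrt{sV\Lambda}}\ge\frac{e^{-\Lambda/2}}{\sqrt\Lambda}\ge e^{-\Lambda}.
\end{equation}
Our induction hypothesis is the following event, which depends only on layers $L,\dots,l+1$.
\begin{quote}
$H_l$: For every sentence of the RHM and every $k\in[s^l]$, the vector $h^{(l)}_k$ is well defined and equals $c^{(l)}_\nu\pm\eps$, where $\nu$ is the $k$th level-$l$ symbol of that sentence.
\end{quote}

The sample size and the width are chosen to make two averages accurate to within $\tau$:
\begin{equation}
\label{eq:NM}
 N:=\Big\lceil \frac{8}{\tau^2}\log\frac1\beta\Big\rceil,\qquad
 M:=\Big\lceil \frac{16sV}{\tau^2}\log\frac{17sV}{\sigma\tau\beta}\Big\rceil,\qquad
 \text{where }\beta:=\frac{\delta}{2L}.
\end{equation}
The next lemma is standard and does not involve the RHM. Appendix~\ref{app:conc} gives its short proof.

\begin{lemma}[Two averages]
\label{lem:conc}
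Let $\sigma,\tau\in(0,1)$ and $\beta\in(0,1/2]$, and define $N,M$ from them as in \eqref{eq:NM}. Each of the following holds with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] The average of $N$ i.i.d.\ random vectors of norm at most $1$ is within $\tau$ of its expectation.
\item[(b)] $|\ip{\Phi(z)}{\Phi(z')}-\psi(z,z')|\le\tau$ simultaneously for all $z,z'\in\R^{sV}$ with $\norm{z-z'}_\infty\le2$.
\end{enumerate}
\end{lemma}

\subsubsection{The induction step}

\begin{lemma}[One layer]
\label{lem:layer}
Fix $l\in[L]$ and any layers $L,\dots,l+1$ for which $H_l$ holds. Then $H_{l-1}$ holds with probability at least $1-\delta/L$ over the features and examples of stage $l$.
\end{lemma}

\begin{proof}
We drop the superscript $l$ and, by \eqref{eq:onestep}, take $\eta=1$. Let $\hat\zeta$, $\hat\bmu$ and $\hat z$ be the label, the first level-$l$ patch and the vector $z_1^{(l)}$ of a random sentence. Below, $\E$ averages over this sentence only.

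Given $\Phi$, the matrix $W$ is an average of $N$ i.i.d.\ matrices of Frobenius norm $1$. Hence, with probability at least $1-2\beta=1-\delta/L$, the conclusion of Lemma~\ref{lem:conc}(b) holds and
\begin{equation}
\label{eq:W}
 \big\|W-\E[e_{\hat\zeta}\,\Phi(\hat z)^\top]\big\|_F\le\tau.
\end{equation}
The rest of the proof is deterministic. Take any sentence and any position $k\in[s^{l-1}]$. Let $\bmu$ be its $k$th level-$l$ patch, and let $z=z^{(l)}_k$.

\emph{The kernel selects the right patch.} By $H_l$, all coordinates of $z$ and $\hat z$ lie in $[-\eps,1+\eps]$, so Lemma~\ref{lem:conc}(b) applies to this pair. If $\hat\bmu=\bmu$, their $s$ blocks have the same targets, so $\norm{\hat z-z}\le2\eps\sqrt s=\sigma$. Otherwise some block has different targets, and \eqref{eq:sep} gives $\norm{\hat z-z}\ge\rho-2\eps\ge\rho/2$. Therefore
\begin{equation}
\label{eq:kernel}
 \psi(\hat z,z)\ge e^{-1/2}\ge\tfrac12\quad\text{if }\hat\bmu=\bmu,
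 \qquad
 \psi(\hat z,z)\le e^{-\Lambda}\le\tau\quad\text{if }\hat\bmu\ne\bmu.
\end{equation}

\emph{The output is nearly a multiple of $q_\bmu$.} The vector $\hat z$ is a fixed function of the leaves below the first patch. Given $\hat\bmu$, these leaves are generated independently of the label, so $\E[e_{\hat\zeta}\mid\hat\bmu,\hat z]=q_{\hat\bmu}$. Thus
\begin{equation}
\label{eq:chain}
\begin{aligned}
 W\Phi(z)
 &=\E\big[e_{\hat\zeta}\,\ip{\Phi(\hat z)}{\Phi(z)}\big]\pm\tau &&\text{by \eqref{eq:W}}\\
 &=\E\big[e_{\hat\zeta}\,\psi(\hat z,z)\big]\pm2\tau &&\text{by Lemma~\ref{lem:conc}(b)}\\
 &=\E\big[q_{\hat\bmu}\,\psi(\hat z,z)\big]\pm2\tau &&\text{by conditioning on $(\hat\bmu,\hat z)$}\\
 &=a\,q_\bmu\pm3\tau &&\text{by \eqref{eq:kernel}},
\end{aligned}
\end{equation}
where $a:=\E[\psi(\hat z,z)\,\ind\{\hat\bmu=\bmu\}]$. By \eqref{eq:kernel} and Assumption~\ref{ass:rhm}(a), $a\ge p/2$.

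\emph{Normalization removes the multiple.} Write $W\Phi(z)=aq_\bmu+r$, so that $\norm r\le3\tau\le a\eps/(4\sqrt V)$. Then $\norm r$ and $|\ip{\One}{r}|$ are both at most $a\eps/4$. Since $q_\bmu$ is a probability vector, the denominator in \eqref{eq:net} is $a+\ip{\One}{r}\ge a/2>0$, and
\begin{equation}
\label{eq:normalize}
 \norm{h^{(l-1)}_k-q_\bmu}
 =\frac{\norm{r-\ip{\One}{r}\,q_\bmu}}{a+\ip{\One}{r}}
 \le\frac{a\eps/2}{a/2}=\eps.
\end{equation}
As $q_\bmu$ is the target of the parent of $\bmu$, this is $H_{l-1}$.
\end{proof}

\subsection{Chaining the layers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inputs equal their targets, so $H_L$ holds. By Lemma~\ref{lem:layer}, for each $l\in[L]$ the probability that $H_l$ holds and $H_{l-1}$ fails is at most $\delta/L$. Hence $H_0$ holds with probability at least $1-\delta$. It says that the output on every sentence is $e_\zeta\pm\eps$, and $\eps\le\eps_*$.

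For the sizes, substitute $\tau^{-2}=O(\kappa^2V^3m^2s\Lambda)\,K_\rho^{-2}m^L$ into \eqref{eq:NM}. The logarithm in $M$ is $O(\Lambda+\log(L/\delta))$, because $\sigma\ge\tau\ge e^{-\Lambda}$ and $sV\le e^\Lambda$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The learning guarantee of \cite{ren} follows from reading a layer, after one gradient step, as a kernel average of the labels. The argument uses only that every patch is reasonably frequent, that different parents have separated label distributions, and that the leaves below a patch carry no further information about the label once the patch is known. It still relies on a known tree and on training one layer at a time. It would be interesting to find an equally direct argument when the tree is unknown or all layers are trained together.

\appendix

\section{Proof of Lemma~\ref{lem:conc}: Two averages}
\label{app:conc}

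We use the bounded differences inequality \cite{mcdiarmid} in the following form. If $F$ is a real function of $n$ independent random variables, and changing any one of them changes $F$ by at most $2/n$, then
\begin{equation}
\label{eq:mcd}
 \Pr[F-\E F\ge\tau/2]\le e^{-n\tau^2/8}.
\end{equation}
Part (a) is the usual argument for kernel mean embeddings (see, e.g., \cite{gretton}). Part (b) follows the proof of \cite[Claim~1]{rahimi}.

\begin{proof}[Proof of (a)]
Let $F$ be the distance between the average and its expectation. Independence gives $\E F^2\le1/N$, and $N\ge 8\tau^{-2}\log2\ge4\tau^{-2}$, so $\E F\le\tau/2$. By \eqref{eq:mcd}, $\Pr[F>\tau]\le e^{-N\tau^2/8}\le\beta$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $D=sV$. We must bound $f(u):=M^{-1}\sum_j\cos\ip{\omega_j}{u}-\E\cos\ip{\omega_1}{u}$ on $[-2,2]^D$. Its Lipschitz constant is at most $M^{-1}\sum_j\norm{\omega_j}+\E\norm{\omega_1}$, which has mean at most $2\sqrt D/\sigma$. By Markov's inequality, it is at most $4\sqrt D/(\sigma\beta)$ except with probability $\beta/2$.

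Cut the cube into $n^D$ equal subcubes, where $n:=\lceil16D/(\sigma\tau\beta)\rceil\le17D/(\sigma\tau\beta)$. By \eqref{eq:mcd} applied to $\pm f(u)$, we have $|f|\le\tau/2$ at all their centers, except with probability at most $2n^De^{-M\tau^2/8}\le2n^{-D}\le\beta/2$. Every point of the cube is within $2\sqrt D/n$ of a center. So, on both events, $|f|\le\tau/2+8D/(\sigma\beta n)\le\tau$ throughout the cube.
\end{proof}

\section{Extension: Any number of gradient steps}
\label{app:steps}

The proof of Theorem~\ref{thm:main} is complete. The proof in \cite{ren} takes $\lambda=1/(Vm)$ and trains each layer almost to convergence, so one may ask whether our argument depends on stopping early. It does not: later iterates are also weighted averages that concentrate on the right patch.

\begin{proposition}
Let Assumption~\ref{ass:rhm} hold, and let $\lambda\in(0,1]$, $\eta=1/2$ and $T\in\{1,2,\dots,\infty\}$, where $T=\infty$ means the minimizer of \eqref{eq:loss}. For suitable $\sigma,N,M$, the accuracy guarantee of Theorem~\ref{thm:main} holds with sample size and width at most $\poly(\kappa,m,V,s,L,\log(1/\delta),1/\eps_*,1/\lambda)\,K_\rho^{-2}m^L$.
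\end{proposition}

\begin{proof}
Change the parameters to
\[
 \Lambda:=\eps_*^{-2}+2\log\frac{6600\sqrt{sV}}{\lambda^3p\rho},\qquad
 \sigma:=\frac{\rho}{\sqrt{8\Lambda}},\qquad
 \eps:=\frac{\lambda\sigma}{12\sqrt s},\qquad
 \tau:=\frac{\lambda^2p\,\eps}{192\sqrt V},
\]
and use \eqref{eq:NM} with $\beta=\delta/(3L)$. The sizes are as claimed. As in \eqref{eq:ineq}, $\eps\le\min\{\rho,\eps_*\}/4$ and $\tau\ge e^{-\Lambda}$. It suffices to prove Lemma~\ref{lem:layer} for these parameters. We keep its notation and write $x=\Phi(z)$ and $\hat x=\Phi(\hat z)$.

Apply Lemma~\ref{lem:conc}(a) to the mean-zero matrix $\frac12(e_{\hat\zeta}-q_{\hat\bmu})\hat x^\top$ and to the one-hot encoding of $\hat\bmu$. With probability at least $1-\delta/L$, the conclusion of Lemma~\ref{lem:conc}(b) holds, $\norm{\E_N[(e_{\hat\zeta}-q_{\hat\bmu})\hat x^\top]}_F\le2\tau$, and every patch has empirical frequency at least $p-\tau\ge p/2$. On this event, feature vectors of different patches have inner product at most $e^{-\Lambda}+\tau\le2\tau$ in absolute value. If $\hat\bmu=\bmu$, then $\norm{\hat z-z}\le\lambda\sigma/6$, and so
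\[
 \norm{\hat x-x}^2\le2-2\psi(\hat z,z)+2\tau\le\lambda^2/36+2\tau\le\lambda^2/16.
\]

Let $\Sigma=\E_N[\hat x\hat x^\top]$ and $R=I-(\Sigma+\lambda I)/2$, so that $0\preceq R\preceq(1-\lambda/2)I$. The iterates are $W_t=\E_N[e_{\hat\zeta}\hat x^\top]G_t$, where $G_t=\frac12\sum_{0\le j<t}R^j$. The limit $G_\infty=(\Sigma+\lambda I)^{-1}$ gives the minimizer, and $I/2\preceq G_t\preceq I/\lambda$ for $1\le t\le\infty$. With $v_t:=G_tx$, we have $\norm{v_t}\le1/\lambda$ and
\[
 W_Tx=\E_N\big[q_{\hat\bmu}\,\ip{\hat x}{v_T}\big]\pm2\tau/\lambda.
\]
An example with $\hat\bmu=\bmu$ has weight $\ip{\hat x}{v_T}\ge\ip{x}{G_Tx}-\norm{\hat x-x}/\lambda\ge1/4$. These examples therefore contribute $aq_\bmu$ for some $a\ge p/8$.

Let $S$ be the matrix with one row $\hat x^\top/\sqrt N$ for each remaining example. By Cauchy--Schwarz, these examples contribute a vector of norm at most $\norm{Sv_T}$. Write $\Sigma=S^\top S+A$, where $A=\E_N[\hat x\hat x^\top\ind\{\hat\bmu=\bmu\}]$. Every feature vector $x'$ of the patch $\bmu$ satisfies $\norm{Sx'}\le2\tau$, so $\norm{Sx}\le2\tau$ and $\norm{SAv_t}\le2\tau/\lambda$. From $v_{t+1}=Rv_t+x/2$ we get
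\[
 Sv_{t+1}=\big(I-\tfrac12(SS^\top+\lambda I)\big)Sv_t+\tfrac12(Sx-SAv_t).
\]
Since $0\preceq SS^\top\preceq I$, this gives $\norm{Sv_{t+1}}\le(1-\lambda/2)\norm{Sv_t}+2\tau/\lambda$. As $v_0=0$, it follows that $\norm{Sv_t}\le4\tau/\lambda^2$ for all $t$, and also in the limit.

Altogether, $W_Tx=aq_\bmu+r$ with $\norm r\le6\tau/\lambda^2\le a\eps/(4\sqrt V)$. Now \eqref{eq:normalize} gives $H_{l-1}$.
\end{proof}

\end{document}
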